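\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ED}{\mathrm{EDdegree}}

\title{\bf An Elementary Count of Critical Points\\ in Hankel Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Ottaviani, Spaenlehauer and Sturmfels found the generic Euclidean distance degree of the variety of Hankel matrices of bounded rank. We prove their formula, for all formats and ranks, without polar classes or characteristic classes. The critical points form a transversal linear section of a scroll, and one reducible hyperplane section gives a Pascal-type recursion for the degree of that scroll.
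\end{abstract}

\section{Introduction}

{\em Hankel low-rank approximation} is the problem
\begin{equation}\label{eq:problem}
{\rm minimize}\quad \sum_{i=0}^{p-1}\sum_{j=0}^{q-1}\lambda_{ij}\,(x_{i+j}-u_{i+j})^2
\qquad\hbox{subject to}\qquad {\rm rank}\,(x_{i+j})\le r .
\end{equation}
The data $u$ and the unknown $x$ are vectors of length $d+1$, where $d=p+q-2$, and the $\lambda_{ij}$ are positive weights. We assume $1\le r<\min(p,q)$, so that $d\ge 2r$. The complex solutions of the rank constraint form an affine cone $X=X_{d,r}\subset\C^{d+1}$.

The objective function is $(x-u)^{\rm t}\,W(x-u)$, where $W$ is diagonal with entries $w_\ell=\sum_{i+j=\ell}\lambda_{ij}$. We allow $W$ to be any invertible symmetric matrix. A {\em critical point} is a smooth point $x\in X$ such that $W(u-x)$ is orthogonal to the tangent space $T_xX$ under the bilinear pairing $\langle x,y\rangle=\sum x_\ell y_\ell$. The number of critical points for generic $u$ is the {\em Euclidean distance degree} $\ED_W(X)$ of Draisma {\it et al.}~\cite{DHOST}. Generic weights $\lambda_{ij}$ correspond to a generic diagonal $W$, and generic coordinates to a generic symmetric $W$.

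Our subject is the following theorem of Ottaviani, Spaenlehauer and Sturmfels \cite[\S 3]{OSS}. Their formulas for generic linear sections and for Sylvester matrices, which they deduce from known polar degrees, are not treated here.

\begin{theorem}\label{thm:main}
If $W$ is a generic diagonal matrix, or a generic symmetric matrix, then
\begin{equation}\label{eq:main}
\ED_W(X_{d,r})\,=\,\sum_{i=0}^r\binom{d+1-r}{i}\binom{d-r-i}{r-i}2^{r-i}.
\end{equation}
\end{theorem}

The proof in \cite{OSS} starts from the theorem that the generic ED degree is the sum of the polar degrees \cite[Theorem 5.4]{DHOST}. It resolves the conormal variety of $X$ by means of a Schwarzenberger bundle, and it computes the polar degrees from Segre classes, following von Bothmer and Ranestad \cite{BR}.

A second approach comes from systems theory. For $W$ the identity, Lagauw, Vanpoucke and De Moor \cite{LVD} wrote the critical equations as a cubic multiparameter eigenvalue problem; see also \cite[\S 3.3]{VLD}. Our system (\ref{eq:critical}) is theirs, with weights inserted. Lagauw, Kayser and De Moor \cite{LKD} count the solutions of a related system from model reduction. They use an incidence variety to show that the solutions are simple, exclude a locus of spurious solutions, identify the solution set with a determinantal scheme, and apply the Thom--Porteous formula. The first two steps have counterparts in Section~2 below. They also announce a companion paper that treats $X_{d,r}$ with similar tools, and report that the spurious locus is harder to describe there. We have not seen that paper, and it may overlap with our Sections 2 and 4.

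The point of this note is that no such enumerative machinery is needed. The critical equations are {\em linear} in the coordinates of a smooth scroll, so it suffices to know the degree of the scroll. Spurious solutions need not be described either: they are singular points of a single hypersurface, which is smooth by Bertini's theorem.

We use three textbook facts, none of which concerns distance functions.
\begin{itemize}
\item {\em Hankel matrices} \cite[Proposition 9.7]{Harris}. Put $v(a)=(1,a,\ldots,a^d)$. The variety $X$ is the Zariski closure of the set of sums $c_1v(a_1)+\cdots+c_rv(a_r)$. In particular, it is irreducible and depends only on $d$ and $r$.
\item {\em Bertini's theorem.} Let $Z$ be a smooth variety and $F:Z\times\C^m\to\C^n$ a morphism such that $F(z,\cdot)$ is affine-linear and surjective for each $z$. For generic $b\in\C^m$, the differential of $F(\cdot,b)$ has rank $n$ at all zeros of $F(\cdot,b)$. This is generic smoothness \cite[III.10.7]{Hart} for the projection $F^{-1}(0)\to\C^m$.
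\item {\em B\'ezout's theorem for hyperplanes} \cite[I.7.7]{Hart}. Let $Y$ be an irreducible projective variety of dimension $n\ge1$. A hyperplane not containing $Y$ cuts it in components whose degrees, counted with multiplicity, add up to $\deg Y$. Hence $n$ hyperplanes that meet $Y$ transversally do so in $\deg Y$ points.
\end{itemize}

Section 2 derives the critical equations. Section 3 counts their solutions and completes the proof. Section 4 is a supplement on weights that are not generic. The following example shows the recursion behind the count.

\begin{example}
Put $k=d-2r+1$. In the array below, each interior entry is its left neighbor plus three times its upper neighbor:
$$\begin{array}{c|ccccc}
r\backslash k&0&1&2&3&4\\ \hline
0&1&1&1&1&1\\
1&1&4&7&10&13\\
2&1&13&34&64&103\\
3&1&40&142&334&643
\end{array}$$
For $r,k\ge1$ these are the numbers (\ref{eq:main}). Hankel matrices of format $3\times3$ have $(r,k)=(1,3)$ or $(2,1)$, and we recover the ED degrees $10$ and $13$ in \cite[Example 1]{OSS}. \hfill$\diamondsuit$
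\end{example}

\section{Critical Equations}

Let $S_e$ be the space of polynomials of degree at most $e$ in a variable $s$. We identify polynomials with their coefficient vectors, so $\langle v(a),h\rangle=h(a)$ for $h\in S_d$. We keep the notation $k=d-2r+1$. For $f\in S_r$ and $x\in\C^{d+1}$, set
$$ f\circ x\,=\,\bigl(\langle x,f\rangle,\ \langle x,sf\rangle,\ \ldots,\ \langle x,s^{d-r}f\rangle\bigr)\,\in\,\C^{r+k}. $$
Thus $f\circ x=0$ says that $x$ is orthogonal to $fS_{d-r}$. If $f\ne0$ then the $s^if$ are linearly independent, so the map $x\mapsto f\circ x$ is surjective, with kernel of dimension $r$.

We first recall the normal spaces of $X$. This is the classical argument of Terracini.

\begin{lemma}\label{lem:normal}
There is a dense open set $X^\circ$ of smooth points of $X$ such that, for $x\in X^\circ$, the equation $f\circ x=0$ has a nonzero solution $f\in S_r$, unique up to scaling, and $(T_xX)^\perp=f^2S_{k-1}$.
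\end{lemma}

\begin{proof}
A generic point of $X$ is $x=\sum_{j=1}^r c_jv(a_j)$ with distinct $a_j$ and nonzero $c_j$. We have $\langle x,fh\rangle=\sum c_jf(a_j)h(a_j)$, and $h\in S_{d-r}$ can take arbitrary values at the $a_j$. Hence $f\circ x=0$ if and only if $f$ is a scalar multiple of $\prod(s-a_j)$. At a generic point, the tangent space is the image of the differential of the parametrization, so it is spanned by the vectors $v(a_j)$ and $v'(a_j)$. A polynomial in $S_d$ is orthogonal to these exactly when it is divisible by $\prod(s-a_j)^2$.
\end{proof}

So a critical point in $X^\circ$ satisfies $f\circ x=0$ and $W(u-x)=f^2g$ for some $g$. Eliminating $x$ leaves $r+k$ equations:
\begin{equation}\label{eq:critical}
f\circ\bigl(u-W^{-1}(f^2g)\bigr)\,=\,0,\qquad f\in S_r\setminus\{0\},\quad g\in S_{k-1}.
\end{equation}
We count solutions up to the scaling $(f,g)\mapsto(\alpha f,\alpha^{-2}g)$, where $\alpha\in\C^*$.

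\begin{proposition}\label{prop:critical}
Let $W$ be invertible and $u$ generic. The solutions of (\ref{eq:critical}) are in bijection with the critical points on $X$, and the Jacobian matrix of (\ref{eq:critical}) has rank $r+k$ at each solution.
\end{proposition}

\begin{proof}
Consider the varieties
$$ \bigl\{([f],x,y)\,:\,f\circ x=0,\ y\in f^2S_{k-1}\bigr\}
\quad\hbox{and}\quad
\bigl\{(x,y)\,:\,x\in X_{\rm reg},\ y\in(T_xX)^\perp\bigr\}. $$
Map each of them to $\C^{d+1}$ by $x+W^{-1}y$. The fiber over $u$ is the solution set of (\ref{eq:critical}) in the first case, and the set of critical points in the second. The first variety is a vector bundle of rank $r+k$ over $\PP^r$, and the second is a vector bundle of rank ${\rm codim}\,X$ over $X_{\rm reg}$. So both are irreducible of dimension $d+1$. By Lemma~\ref{lem:normal}, forgetting $f$ identifies their nonempty open subsets given by $x\in X^\circ$. The complements have dimension at most $d$, so they miss the fibers over a generic $u$. This gives the bijection.

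The claim on the Jacobian is Bertini's theorem with parameter $u$, since $u\mapsto f\circ u$ is surjective.
\end{proof}

The next statement will exclude solutions at infinity. It takes the place of the hypothesis on the conormal variety in \cite[Theorem 5.4]{DHOST}, and it is our only use of the genericity of $W$.

\begin{proposition}\label{prop:infinity}
If $W$ is a generic diagonal matrix, or a generic symmetric matrix, then
\begin{equation}\label{eq:star}
f\circ W^{-1}(f^2g)\,\ne\,0\qquad\hbox{for all nonzero $f\in S_r$ and nonzero $g\in S_{k-1}$.}
\end{equation}
\end{proposition}

\begin{proof}
The matrix $M=W^{-1}$ is generic of the same type as $W$. On the set of pairs with $f\ne0$ and $g\ne0$, consider the function $F=\langle M(f^2g),f^2g\rangle$. For fixed $(f,g)$ it is a nonzero linear function of $M$, even on diagonal matrices, because $f^2g\neq0$. By Bertini's theorem, $F$ and $dF$ have no common zero when $M$ is generic. But
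$$ F=\bigl\langle M(f^2g),\,f\cdot fg\bigr\rangle
\qquad\hbox{and}\qquad
dF(\dot f,\dot g)=2\,\bigl\langle M(f^2g),\,f\cdot(2g\dot f+f\dot g)\bigr\rangle $$
both vanish if $M(f^2g)$ is orthogonal to $fS_{d-r}$.
\end{proof}

\section{Scrolls}

Each term of (\ref{eq:critical}) is either linear in $f$ and free of $g$, or cubic in $f$ and linear in $g$. We take these monomials as coordinates. For any $r,k\ge0$, let $Y_{r,k}$ be the set of points in a projective space $\PP^N$ with homogeneous coordinates
\begin{equation}\label{eq:coordinates}
t f_i\quad(0\le i\le r)\qquad\hbox{and}\qquad g_jf_af_bf_c\quad(0\le j<k,\ \ 0\le a\le b\le c\le r),
\end{equation}
where $f\in\C^{r+1}\setminus\{0\}$ and $(t,g)\in\C^{k+1}\setminus\{0\}$. This is a {\em scroll}: it is swept out by $k$-planes, one for each $[f]\in\PP^r$. The family of these planes is closed and irreducible in $\PP^r\times\PP^N$, so its image $Y_{r,k}$ is an irreducible projective variety.

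The triples $(f,t,g)$ and $(\alpha f,\alpha^2\beta t,\beta g)$ give the same point for all $\alpha,\beta\in\C^*$. Where the coordinate $tf_i$ is nonzero we may therefore set $t=f_i=1$, and where $g_jf_i^3$ is nonzero we may set $g_j=f_i=1$. In both cases the remaining $r+k$ parameters appear among the coordinates (\ref{eq:coordinates}), and all coordinates are polynomials in them. These {\em charts} are thus isomorphic to $\C^{r+k}$. They cover $Y_{r,k}$, which is therefore smooth of dimension $r+k$.

Degrees of scrolls are classical. For ours, one hyperplane section gives the answer.

\begin{lemma}\label{lem:degree}
The degree of $Y_{r,k}$ is the coefficient of $z^r$ in $(1+z)^{r+k}/(1-2z)^k$.
\end{lemma}

\begin{proof}
Both numbers are $1$ if $k=0$ or $r=0$, since $Y_{r,0}=\PP^r$ and $Y_{0,k}=\PP^k$. Let $r,k\ge1$. The product
$$ g_{k-1}\cdot f_0\cdot f_1\cdot(f_0+f_1) $$
is a sum of two coordinates (\ref{eq:coordinates}), so it defines a hyperplane section of $Y_{r,k}$. In each chart its nonconstant factors have degree one and are pairwise non-proportional. Hence all components of the section have multiplicity one. The component $g_{k-1}=0$ is $Y_{r,k-1}$, and the component $f_0=0$ is $Y_{r-1,k}$. The other two are projectively equivalent to $Y_{r-1,k}$, because a linear change of $f$ acts linearly on (\ref{eq:coordinates}). By B\'ezout's theorem,
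\begin{equation}\label{eq:recursion}
\deg Y_{r,k}\,=\,\deg Y_{r,k-1}+3\deg Y_{r-1,k}.
\end{equation}
The stated coefficients obey the same recursion: multiply the identity $1+z=(1-2z)+3z$ by $(1+z)^{r+k-1}/(1-2z)^k$ and extract the coefficient of $z^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=d-2r+1$ and let $u$ be generic. The $r+k$ equations
\begin{equation}\label{eq:section}
t\,(f\circ u)\,-\,f\circ W^{-1}(f^2g)\,=\,0
\end{equation}
are linear in the coordinates (\ref{eq:coordinates}), so they define a linear section of $Y_{r,k}$. By Proposition~\ref{prop:infinity}, it has no point with $t=0$. Setting $t=1$, we see that its points are the solutions of (\ref{eq:critical}) up to scaling. By Proposition~\ref{prop:critical}, these correspond to the critical points, and the Jacobian matrix has rank $r+k$ at each of them. The scaling direction $(f,-2g)$ lies in the kernel of that matrix, so the rank is still $r+k$ on a chart $t=f_i=1$. Hence the section is transversal, and
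$$ \ED_W(X_{d,r})\,=\,\deg Y_{r,k}\,=\,\sum_{i=0}^r\binom{r+k}{i}\binom{k-1+r-i}{r-i}2^{r-i} $$
by Lemma~\ref{lem:degree} and the binomial theorem. Since $r+k=d+1-r$, this is (\ref{eq:main}).
\end{proof}

\section{Special Weights}

In applications the weights are prescribed, and the computations in \cite[\S 4]{OSS} show that the ED degree may then drop. The proof above tells us exactly when this happens.

\begin{corollary}
For every invertible symmetric matrix $W$, the number $\ED_W(X_{d,r})$ is at most the right-hand side of (\ref{eq:main}). Equality holds if and only if $W$ satisfies (\ref{eq:star}).
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} gives equality whenever (\ref{eq:star}) holds. Suppose it fails. The critical points are still isolated points of the section (\ref{eq:section}), and there is at least one further component, inside $t=0$. When we impose the linear equations one at a time, the sum of the degrees of the irreducible components never increases, by B\'ezout's theorem. So the section has at most $\deg Y_{r,k}$ components, and the number of critical points is strictly smaller.
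\end{proof}

\begin{example}
Let $r=1$, let $W$ be diagonal, and put $P(s)=\sum w_\ell s^\ell$. Condition (\ref{eq:star}) fails when there are nonzero $f$ and $x$ with $f\circ x=0$ and $Wx\in f^2S_{d-2}$. For constant $f$ this is impossible, since $Wx$ then has degree $d$. For $f=s-a$ we may take $x=v(a)$, and $Wx$ is the polynomial $P(as)$. As $P(0)\ne0$, it is divisible by $(s-a)^2$ exactly when $a^2$ is a multiple root of $P$. Hence the generic value $3d-2$ is attained if and only if $P$ has distinct roots. This is the familiar condition that the rational normal curve be transversal to the isotropic quadric.

For the unit weights $\lambda_{ij}=1$ we have $P=(1+s+\cdots+s^{p-1})(1+s+\cdots+s^{q-1})$, and the condition becomes $\gcd(p,q)=1$. This accounts for the alternation in the rank one data of \cite[\S 4]{OSS}, where unit weights give the generic ED degree for $q=p+1$ but not for $q=p$. \hfill$\diamondsuit$
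\end{example}

\end{document}
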